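# Convergence Rates for Varying Coefficients With Zero Regions: A Rounding Approach

Claude

*Autonomous unpublished manuscript*

**SUMMARY:** Yang et al. (2023) state that their soft-thresholded spline estimator converges at the rate $(\tilde pq/n)^{1/2}+\tilde p^{1/2}q^{-m}$, where $\tilde p$ of the $p$ coefficients are non-null, $m$ is their smoothness and $q$ is the spline dimension. This paper gives an elementary proof of that rate, with no logarithmic factor and with $p>n$ allowed, by a weighted union bound and random rounding. Besides standard design and error conditions, it assumes coefficients that do not meet zero tangentially, a ridge parameter in an explicit window above $q\log(np)/n$, a small smoothing error and restricted growth of the dimensions. This is less general than the original statement, but two examples show that the rate can fail without the first two assumptions. For small ridge parameters and slowly growing $p$, a shorter argument gives the rate with $p\log n$ in place of $\tilde p$ in the first term.

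**KEY WORDS:** Convergence rate; Random rounding; Soft thresholding; Varying coefficient model.

## 1 Introduction

A risk factor may matter for some patients and not at all for others. In a study of preoperative opioid use, Yang et al. (2023) describe this through the varying coefficient model (Hastie and Tibshirani, 1993)

$$Y=\sum_{j=1}^pX_j\beta_{0j}(W)+\epsilon ,$$

in which each coefficient may vanish on whole intervals. They fit soft-thresholded splines by least squares with a ridge penalty of size $\rho$. Their Theorem 1 states that

$$\|\hat\beta-\beta_0\|_2=O_p\{(\tilde pq/n)^{1/2}+\tilde p^{1/2}q^{-m}\},\tag{1}$$

and that the second term is absent when the true coefficients are thresholded splines.

Rates for linear spline estimators are classical (Huang et al., 2002), and Klopp and Pensky (2015) give a minimax theory for sparse varying coefficients. For non-linear sieves, rates free of logarithms usually come from local entropy bounds and chaining (Shen and Wong, 1994). The route outlined by Yang et al. (2023) lifts each coefficient to a smooth function and passes through a population minimizer over the sieve. Yang et al. (2022) state a parallel result for the Cox model.

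The ideas used here come from elsewhere. The weighted union bound is that of Barron and Cover (1991). Random discretization is Maurey's device, used for penalized estimators by Chatterjee and Barron (2014). Summing over a lattice to avoid a logarithm is close to Brinda and Klusowski (2018), and charging a logarithmic price for each false selection follows Foster and George (1994). The first counterexample adapts the overfitting mechanism of Hartigan (1985) and Fukumizu (2003).

The paper has three parts. First, it proves (1) for the unconstrained global minimizer under Conditions (A1)–(A7), which include non-tangency, a window for $\rho$ and a growth restriction. The only probability inequalities needed are Markov's and Chebyshev's; there is no chaining, Hessian analysis or population minimizer. Second, it gives a bound with a logarithm for small $\rho$ and slowly growing $p$. Finally, it shows that (1) can fail when $p=1$, both for the recommended $\rho=n^{-2}$ and for a tangential coefficient.

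I did not have access to the conditions and proofs in the Web Appendix of Yang et al. (2023). The conditions below are therefore my own, and the counterexamples concern the model, function class and estimator defined in their main text. None of their lemmas is used.

## 2 Method

### 2.1 The model and the thresholded sieve

The data are $n$ independent copies of $(Y,X,W)$, with $W\in[0,1]$. Assume $\beta_{0j}\equiv0$ for $j>\tilde p$, where $1\le\tilde p\le p$. The dimensions and coefficients may depend on $n$. Write $E_n$ for the sample mean, $|\cdot|_1$ and $|\cdot|_2$ for vector norms, and $\|g\|_2^2=\int_0^1|g(w)|_2^2\,dw$.

Partition $[0,1]$ into intervals $I_1,\dots,I_K$, called cells, where $K\to\infty$ and $K=O(n^\nu)$ for some $\nu<1/2$. Let $\mathbb F$ be the splines of degree $d$ (order $d+1$) with simple knots between the cells. Its dimension is $q=K+d$. Put

$$\zeta_j(x)=\operatorname{sign}(x)(|x|-\alpha_j)_+,\qquad \mathbb S_{q,\alpha_j}=\{\zeta_j(\theta):\theta\in\mathbb F\}.$$

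Throughout, $M\ge1$ and $\sigma>0$ are fixed.

**(A1)** $|X_j|\le M$ for all $j$. The eigenvalues of $E(XX^{\mathrm T}\mid W)$, the density of $W$, the thresholds $\alpha_j$ and the scaled lengths $q|I_k|$ lie in $[1/M,M]$.

**(A2)** $E(e^{u\epsilon}\mid X,W)\le e^{\sigma^2u^2/2}$ for all real $u$.

### 2.2 Estimation

Let $H_j$ be a smoothed version of $\zeta_j$, and apply $H$ and $\zeta$ to vectors componentwise. With $L_n(b)=E_n\{Y-X^{\mathrm T}b(W)\}^2$, the estimator is

$$\hat\beta=\zeta(\hat\theta),\qquad \hat\theta\in\operatorname*{arg\,min}_{\theta\in\mathbb F^p}\Big[L_n\{H(\theta)\}+\rho E_n|\theta(W)|_2^2\Big].\tag{2}$$

**(A3)** Each $H_j$ is $M$-Lipschitz with $\sup_x|H_j(x)-\zeta_j(x)|\le\nabla$, and $\rho\ge n^{-M}$.

The arctangent smoother of Yang et al. (2023) with parameter $\eta$ is 3-Lipschitz and allows $\nabla=\eta$.

### 2.3 Coefficients with zero-effect regions

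Let $m=d+t>1/2$, where $0<t\le1$. Call a function *$M$-smooth* on an interval if its derivatives of orders $0,\dots,d$ are bounded by $M$ and the last is $t$-Hölder with constant $M$. Set $a_n=0$ if $\beta_{0j}\in\mathbb S_{q,\alpha_j}$ for all $j$, and $a_n=q^{-m}$ otherwise.

**(A4)** Each $\beta_{0j}$ is continuous. The components of $\{\beta_{0j}\ne0\}$ are at least $1/M$ apart, and $\beta_{0j}$ is $M$-smooth on the closure of each. If $a_n=0$, it suffices in place of smoothness that the one-sided derivatives of orders $0,\dots,d$ be bounded by $M$.

**(A5)** $|\beta_{0j}(w)|\ge M^{-1}\min[1,\operatorname{dist}(w,\{\beta_{0j}=0\})]$ for all $j$ and $w$.

Condition (A4) is piecewise smoothness with buffer zones between the non-zero regions. Condition (A5) excludes tangency to zero.

### 2.4 Hyperparameter specifications

Put $r_n=(q/n+a_n^2)^{1/2}$.

**(A6)** $\rho/\{r_n^2\log(np)\}\to\infty$, $\ \rho=O\{\min(qr_n^2,\,r_n^{3/2})\}$ and $p\nabla=O(\tilde pr_n^2)$.

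**(A7)** $\tilde pq\rho\,\min(p,\tilde pq)^2\to0$.

For example, take $q\asymp n^\nu$, $\rho=r_n^2\log^2n$ and $\nabla\le1/(np)$. If $p$ is bounded, both conditions hold for all $0<\nu<1/2$ and $m>1/2$. If $\tilde p$ is bounded, $m>3/2$ and $\nu=1/(2m+1)$, they hold with $p$ any power of $n$.

## 3 Inference

### 3.1 Asymptotic properties

All proofs are in the Appendix.

**THEOREM 1 (Convergence Rate):** *Assume (A1)–(A7). If $\beta_{0j}\in\mathbb S_{q,\alpha_j}$ for all $j\le\tilde p$, then $\|\hat\beta-\beta_0\|_2=O_p\{(\tilde pq/n)^{1/2}\}$. Otherwise,*

$$\|\hat\beta-\beta_0\|_2=O_p\{(\tilde pq/n)^{1/2}+\tilde p^{1/2}q^{-m}\}.$$

A spline must reach its threshold before it has any effect, and doing so on one cell costs at least a constant times $\rho/q$ in ridge penalty. Under (A6) this exceeds the gain, of order $\log(np)/n$, from fitting noise on that cell. This is why the rate involves $\tilde p$ rather than $p$.

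The next result needs neither non-tangency nor the window for $\rho$.

**THEOREM 2:** *Assume (A1)–(A3). Let $\theta^*\in\mathbb F^p$ be non-random with $\max_j\|\theta_j^*\|_\infty=O(1)$, and put*

$$\delta_n^2=\|\zeta(\theta^*)-\beta_0\|_2^2+p\,(q\log n/n+\rho+\nabla^2).$$

*If $p^2q\delta_n^2\to0$, then $\|\hat\beta-\beta_0\|_2=O_p(\delta_n)$.*

If each $\beta_{0j}$ is a thresholded $M$-smooth function, spline approximation makes the first term $O(\tilde pq^{-2m})$. Lemma 1 gives $O(\tilde pa_n^2)$ under (A4) and (A5). In either case, for bounded $p$, $\rho=O(1/n)$ and $\nabla=O(q^{-m})$, the rate is $(q\log n/n)^{1/2}+q^{-m}$. This agrees with (1) when $q^{2m+1}\log n=O(n)$.

### 3.2 Two counterexamples

Take $p=\tilde p=1$, $X\equiv1$, $\alpha_1=1$, $W$ uniform, and $\epsilon$ standard normal and independent of $W$. Use cubic splines on equal cells with $q\asymp n^\nu$, $0<\nu<1/2$. Both coefficients below belong to the class $\mathbb H$ of Yang et al. (2023, Definition 1) with $m=4$.

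**PROPOSITION 1 (Small Penalty):** *Let $\beta_0(w)=(w-1/2)_+$. Assume (A3) and $\rho+\nabla^2=o(q\log n/n)$. Then, for some $c>0$,*

$$\Pr\big(\|\hat\beta-\beta_0\|_2^2\ge c\,q\log n/n\big)\to1 .$$

Here $\beta_0=\zeta_1(w+1/2)$ lies in the sieve and satisfies (A4) and (A5). Thus the rate $(q/n)^{1/2}$ fails for $\rho=n^{-2}$, and the logarithm in Theorem 2 cannot be removed. Together with Theorem 1, this places the transition at $\rho\asymp q\log n/n$.

**PROPOSITION 2 (Tangency):** *Let $\beta_0(w)=(w-1/2)_+^2$ and let $K$ be odd. There is an absolute constant $c>0$ such that $\|\beta-\beta_0\|_2\ge cq^{-5/2}$ for every $\beta\in\mathbb S_{q,1}$.*

For $\nu<1/6$ this contradicts (1) whatever the tuning. It also shows that this member of $\mathbb H$ is not a thresholded function of smoothness $m=4$, since such a function could be approximated to order $q^{-4}$.

## 4 Discussion

The proof of Theorem 1 treats each coefficient on each cell separately. Where thresholding acts linearly, a coarse lattice describes the estimate with no logarithmic cost. Elsewhere the cost is logarithmic, but the cell is one of a few near a turning point, or carries a large error, or is paid for by the penalty.

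Propositions 1 and 2 show that neither (A5) nor the lower bound on $\rho$ can simply be deleted. I have not shown that (A7), or the upper bounds on $\rho$ and $\nabla$ in (A6), are necessary. In particular, (A7) is stronger than asking that the rate in (1) tend to zero. The limiting distribution and confidence intervals of Yang et al. (2023) are not examined here.

## APPENDIX

### S1 Notation and standard facts

Conditions (A1)–(A3) are in force, $n$ is large, and $c,C$ denote positive constants that do not depend on $n$, $j$ or $k$. Write $\|\cdot\|_I$ for the $L_2$ norm on a cell $I$, and put

$$\hat h=H(\hat\theta),\qquad R_n(b)=L_n(b)-E_n\epsilon^2,\qquad D(g)=E\min[\{X^{\mathrm T}g(W)\}^2,1].$$

Then $R_n(b)=E_n(f^2-2\epsilon f)$ with $f=X^{\mathrm T}(b-\beta_0)(W)$. Also $D(g)\le C\|g\|_2^2$ and $D(g+g')\le2D(g)+2D(g')$.

Rescale a cell $I$ to $x\in[0,1]$ and write $P_z=\sum_{l=0}^dz_lx^l$. Equivalence of norms in dimension $d+1$ gives

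$$\sup_I|P_z|\asymp|z|_1\asymp q^{1/2}\|P_z\|_I,\qquad \sup_I|dP_z/dw|\le Cq\sup_I|P_z|.\tag{3}$$

Each entry of the Gram matrix $\big(qE_n\{x^{l+l'}1_I(W)\}\big)_{l,l'}$ has variance $O(q/n)$, and the eigenvalues of the mean matrix lie in $[c,C]$. Since $q^2/n\to0$, Chebyshev's inequality and a union bound give, with probability tending to one,

$$E_n\{P_z^2\,1_I(W)\}\asymp\|P_z\|_I^2\quad\text{for all cells }I\text{ and all }z.\tag{4}$$

We work on this event.

The following textbook spline facts are used (de Boor, 2001, Chapters IX–XII). The B-splines $B_l$ are non-negative, sum to one, and are each supported on at most $d+1$ adjacent cells. The coefficients of $S=\sum_l\gamma_lB_l$ satisfy $|\gamma_l|\le C\sup_{\operatorname{supp}B_l}|S|$. Every $M$-smooth function on $[0,1]$ is uniformly within $Cq^{-m}$ of an element of $\mathbb F$.

### S2 Lemmas

**LEMMA 1:** *Under (A4) and (A5), there is a non-random $\theta^*\in\mathbb F^p$ such that, for each $j$:*

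1. *$\|\theta_j^*\|_\infty\le C$ and $\|\zeta_j(\theta_j^*)-\beta_{0j}\|_\infty\le Ca_n$;*
2. *$\theta_j^*$ vanishes at distance more than $C/q$ from $\{\beta_{0j}\neq0\}$, so $\theta_j^*\equiv0$ for $j>\tilde p$;*
3. *for any $\tau>a_n$, on all but $C(1+q\tau)$ cells either $\theta_j^*\equiv0$ or $|\theta_j^*|\ge\alpha_j+\tau$ throughout.*

*Proof.* Drop the index $j$. If $d=0$, give $\theta^*$ on each cell the value of $\beta_0+\alpha\operatorname{sign}\beta_0$ at the midpoint. Parts 1 and 2 follow.

Let $d\ge1$, and let $J$ be a component of $\{\beta_0\ne0\}$, say with $\beta_0>0$. Extend $\alpha+\beta_0$ from $J$ to a function $\varphi$ on $[0,1]$ by its degree-$d$ Taylor polynomials at the ends of $J$. By (A5), in a fixed neighbourhood of $J$,

$$\alpha/2\le\varphi(w)\le\alpha-c\operatorname{dist}(w,J)\qquad(w\notin J).$$

Choose $S=\sum_l\gamma_lB_l$ with $\|S-\varphi\|_\infty\le Ca_n$. When $a_n=0$ this is possible because $\varphi$ is itself a spline. Applying the coefficient bound to $S-\varphi(w)$ gives $|\gamma_l-\varphi(w)|\le C_0/q$ for $w\in\operatorname{supp}B_l$.

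Put $A=C_0/c$, and let $\theta_J$ keep those terms of $S$ whose supports come within $A/q$ of $J$. Within that distance, $\theta_J=S$ and $\zeta(\varphi)=\beta_0$. At a point $w$ farther away, every kept term with $B_l(w)>0$ has

$$0\le\gamma_l\le\alpha-cA/q+C_0/q=\alpha,$$

so $\zeta\{\theta_J(w)\}=0$. The $\theta_J$ have disjoint supports, and their sum $\theta^*$ satisfies parts 1 and 2.

For any $d$, a cell that is exceptional in part 3 lies within $C/q$ of $\{\beta_0\ne0\}$ and contains a point where $|\beta_0|\le C\tau$. By (A5), it lies within $C(\tau+1/q)$ of an endpoint of one of the boundedly many components. ∎

**LEMMA 2:** *Let $\mathcal B$ be a countable non-random family of functions with costs $\ell(b)$ such that $\sum_be^{-\ell(b)}\le e^\Lambda$. With probability at least $1-e^{-\Lambda}$,*

$$cD(b-\beta_0)\le R_n(b)+4\sigma^2\{\ell(b)+2\Lambda\}/n\quad\text{for all }b\in\mathcal B .$$

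*Proof.* By (A2),

$$E\exp\{(2\epsilon f-f^2)/(4\sigma^2)\}\le E\exp\{-f^2/(8\sigma^2)\}\le1-c'D(b-\beta_0).$$

Hence $\sum_b\exp\{nc'D(b-\beta_0)-nR_n(b)/(4\sigma^2)-\ell(b)\}$ has mean at most $e^\Lambda$. By Markov's inequality, every term is at most $e^{2\Lambda}$ with the stated probability. ∎

**LEMMA 3:** *Let $g=\zeta(\theta)-\zeta(\theta^*)$, where $\theta,\theta^*\in\mathbb F^p$ and $\max_j\|\theta_j^*\|_\infty\le C$. Suppose that at most $s$ components of $g$ are not identically zero, and put $G=\sup_w|g(w)|_1$. Then $D(g)\ge c\|g\|_2^2$ if $G\le1$, and $D(g)\ge c/(qs^2)$ if $G>1$.*

*Proof.* Since $|X^{\mathrm T}g|\le MG$, (A1) gives $D(g)\ge c\|g\|_2^2/\max(1,G^2)$. If $G>1$, then $|\theta_j|\le CG$, so (3) shows that $|g|_1$ is $CqsG$-Lipschitz on each cell. Thus $|g|_1\ge G/2$, and hence $|g|_2^2\ge G^2/(4s)$, on an interval of length $c/(qs)$. ∎

**LEMMA 4:** *Let $\theta^*\in\mathbb F^p$ be non-random, put $e_n^2=\|\zeta(\theta^*)-\beta_0\|_2^2+p\nabla^2+1/n$, and suppose $e_n^2+\rho\|\theta^*\|_2^2=O(1)$.*

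1. *$R_n(\hat h)\le\rho E_n(|\theta^*|_2^2-|\hat\theta|_2^2)+O_p(e_n^2)$.*
2. *$R_n(b)\le R_n(\hat h)+O_p(\Delta)$, uniformly over $b$ with $\sup_w|b-\hat h|_1\le\Delta\le1$.*
3. *There are non-random sets $\mathcal N_{jk}$ of at most $(np)^{C_1}$ functions on $I_k$ such that, with probability tending to one, every $\hat h_j$ is uniformly within $C/(np)$ of a member of $\mathcal N_{jk}$ on every $I_k$.*

*Proof.* For $b=H(\theta^*)$ we have $Ef^2\le Ce_n^2$ and $E(E_n\epsilon f)^2\le Ce_n^2/n$. So $R_n\{H(\theta^*)\}=O_p(e_n^2)$, and comparing $\hat\theta$ with $\theta^*$ in (2) gives part 1.

The same comparison gives $L_n(\hat h)+\rho E_n|\hat\theta|_2^2=O_p(1)$. Part 2 follows from $L_n(b)^{1/2}\le L_n(\hat h)^{1/2}+M\Delta$.

By this bound, (3), (4) and $\rho\ge n^{-M}$, the polynomial coefficients of $\hat\theta$ on all cells are bounded by $n^{M+1}$ with probability tending to one. Let $\mathcal N_{jk}$ consist of the $H_j(P_z)$ whose $z_l$ are multiples of $1/(np)$ in $[-n^{M+1},n^{M+1}]$. Part 3 follows because $H_j$ is Lipschitz. ∎

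### S3 Proof of Theorem 1

Take $\theta^*$ from Lemma 1, and put $\beta^*=\zeta(\theta^*)$, $g=\hat\beta-\beta^*$ and $\tau=\rho/r_n$. By (A6), $\tau>r_n$ and $\log(np)/n=o(\rho/q)$.

Call a pair $(j,k)$ *null* if $\theta_j^*\equiv0$ on $I_k$, *strong* if $|\theta_j^*|\ge\alpha_j+\tau$ on $I_k$, and *weak* otherwise. At most $\tilde pq$ pairs are not null, and at most $C\tilde p(1+q\tau)$ are weak.

*Step 1: a countable family.* Form $b\in\mathcal B$ by choosing each restriction $b_j|_{I_k}$ to be one of the following:

- (i) zero, at cost $\ell_{jk}=0$;
- (ii) for strong pairs only, $\beta_j^*+r_nP_z$ with $z\in\mathbb Z^{d+1}$, at cost $\ell_{jk}=|z|_1$;
- (iii) a member of $\mathcal N_{jk}$, at cost $\ell_{jk}=(C_1+1)\log(np)$.

With $\ell(b)=\sum_{j,k}\ell_{jk}$,

$$\sum_be^{-\ell(b)}\le C^{\tilde pq}\{1+1/(np)\}^{pq}\le e^{C\tilde pq}.$$

*Step 2: rounding the estimate.* Use (i) for null pairs on which $\hat\beta_j\equiv0$. Use (ii) for strong pairs with $\sup_{I_k}|\hat\theta_j-\theta_j^*|\le\tau$. For all other pairs use (iii), with the approximant of Lemma 4.

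In case (ii), $g_j=\hat\theta_j-\theta_j^*$ is a polynomial on $I_k$. Obtain $z$ by rounding the coefficients of $g_j/r_n$ to adjacent integers, at random, independently and without bias.

Given the data, the mean $\bar b$ of the resulting $b$ satisfies $\sup_w|\bar b-\hat h|_1\le p\nabla+C/n$. The mean of $L_n(b)$ exceeds $L_n(\bar b)$ only by the average variance of $X_i^{\mathrm T}b(W_i)$, which is at most $C\tilde pr_n^2$. Fix an outcome with $R_n(b)\le R_n(\bar b)+C\tilde pr_n^2$. Like every outcome, it satisfies $\|b-\hat\beta\|_2^2\le C\tilde pr_n^2$.

Also $\|\beta^*-\beta_0\|_2^2\le C\tilde pr_n^2$. Applying Lemma 2 to $b$ and Lemma 4 to $\bar b$ therefore gives

$$cD(g)\le O_p(\tilde pr_n^2)+\sum_{j,k}T_{jk},\qquad T_{jk}=\frac{4\sigma^2\ell_{jk}}n+\rho E_n\{(\theta_j^{*2}-\hat\theta_j^2)1_{I_k}\}.\tag{5}$$

*Step 3: three bounds on $T_{jk}$.* Each uses (3) and (4).

(a) *A null pair has $T_{jk}\le0$, and $T_{jk}\le-c\rho/q$ if $\hat\beta_j\not\equiv0$ on $I_k$.* Case (i) is immediate. Otherwise $\sup_{I_k}|\hat\theta_j|>\alpha_j$, so $E_n(\hat\theta_j^21_{I_k})\ge c/q$, while $\ell_{jk}/n=o(\rho/q)$.

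(b) *Every pair has $T_{jk}\le C\rho/q$.* This holds for the penalty term because $\theta_j^*$ is bounded. In case (iii), $\ell_{jk}/n=o(\rho/q)$. In case (ii), $\ell_{jk}\le C\tau/r_n=C\rho/r_n^2\le Cn\rho/q$.

(c) *A strong pair has $T_{jk}\le C/n+Cr_nq^{-1/2}\|g_j\|_{I_k}$.* In case (ii),

$$\ell_{jk}\le C(1+q^{1/2}\|g_j\|_{I_k}/r_n),\qquad \theta_j^{*2}-\hat\theta_j^2\le C|g_j|,$$

and the claim follows from $q/n\le r_n^2$ and $\rho\le Cr_n$. In case (iii), the polynomial $\hat\theta_j-\theta_j^*$ exceeds $\tau$ in absolute value somewhere on $I_k$, and so exceeds $\tau/2$ on a subinterval of length $c/q$. On a strong pair $|g_j|\ge\min(|\hat\theta_j-\theta_j^*|,\tau)$, so $\|g_j\|_{I_k}\ge c\tau q^{-1/2}$. The claim now follows from (b), since $\rho=r_n\tau$.

*Step 4: conclusion.* Let $N_0$ count the null pairs on which $\hat\beta_j\not\equiv0$. By (5), (a) and (b), with probability tending to one,

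$$D(g)+\rho N_0/q\le C\tilde p\rho .$$

So $g$ has at most $s=C\min(p,\tilde pq)$ non-zero components, and (A7) gives $D(g)=o\{1/(qs^2)\}$. Lemma 3 then yields $D(g)\ge c\|g\|_2^2$.

Return to (5), using (a) for null pairs, (b) for weak pairs, and (c) with the Cauchy–Schwarz inequality for strong pairs:

$$c\|g\|_2^2\le O_p(\tilde pr_n^2)+C\tilde p\,(\rho/q+\rho^2/r_n)+C\tilde p^{1/2}r_n\|g\|_2 .$$

The middle term is $O(\tilde pr_n^2)$ by (A6). Hence $\|g\|_2=O_p(\tilde p^{1/2}r_n)$, and the same holds for $\|\hat\beta-\beta_0\|_2$. ∎

### S4 Proof of Theorem 2

Let $\mathcal N$ consist of the $b$ with $b_j|_{I_k}\in\mathcal N_{jk}$ for all $j,k$. By Lemma 4, with probability tending to one some $b\in\mathcal N$ has $\sup_w|b-\hat h|_1\le C/n$, and then $R_n(b)\le O_p(\delta_n^2)$.

Apply Lemma 2 with $\ell=0$ and $\Lambda=C_1pq\log(np)$, noting that the growth assumption forces $p\le n$. This gives $D(b-\beta_0)=O_p(\delta_n^2)$, and hence $D\{\hat\beta-\zeta(\theta^*)\}=O_p(\delta_n^2)$. Since $\delta_n^2=o\{1/(qp^2)\}$, Lemma 3 with $s=p$ completes the proof. ∎

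### S5 Proof of Proposition 1

Put $\lambda=q\log n/n$. Lemma 1 supplies a bounded $\theta^*$ that vanishes on $[0,1/4]$ and has $\zeta(\theta^*)=\beta_0$. Choose at least $cq$ disjoint blocks of seven consecutive cells in $[0,1/4]$.

*Step 1: narrow bumps.* Rescale a block to $y\in[-3,4]$. For $[x-\omega,x+\omega]\subset[0,1]$, let

$$Q_x(y)=1+\{\omega^2-(y-x)^2\}/25 .$$

With $B$ the centred cardinal cubic B-spline,

$$Q_x(y)=\sum_{l\in\mathbb Z}\{Q_x(l)+1/75\}B(y-l).$$

Only $-4\le l\le5$ contribute on the block, and their coefficients are positive. Let $S_x$ be the sum over $-1\le l\le2$. It is supported in the block, satisfies $0\le S_x\le Q_x$ there, and equals $Q_x$ on $[0,1]$. Therefore $\psi_x=\zeta(S_x)=(Q_x-1)_+$ is a bump supported on $[x-\omega,x+\omega]$.

*Step 2: the bumps fit noise.* Regard $\psi_x$ as a function of $w$, and put $v_x=\sum_i\psi_x(W_i)^2$. Choose $\omega\asymp\lambda^{1/5}$ so that $Ev_x=(\log n)/100$. The centres $x=\omega,3\omega,\dots$ give between $n^{1/10}$ and $n$ disjoint bumps in each block.

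The summands of $v_x$ are at most $\omega^4$, which is polynomially small in $n$. By Bernstein's inequality, all the $v_x$ lie in $[(\log n)/200,(\log n)/64]$ with probability tending to one.

Given the $W_i$, the variables $Z_x=v_x^{-1/2}\sum_i\epsilon_i\psi_x(W_i)$ are independent and standard normal. Each exceeds $(\log n)^{1/2}/3$ with probability at least $n^{-1/15}$. So, with probability tending to one, every block has such a bump, and for it

$$2v_x-2v_x^{1/2}Z_x\le-c\log n .$$

Add one such $S_x$ per block to $\theta^*$, obtaining a bounded $\theta^\circ\in\mathbb F$. The function $e=H(\theta^\circ)-\zeta(\theta^\circ)$ is bounded by $\nabla$ and ranges over at most $n^q$ non-random possibilities. A Gaussian union bound gives $E_n(\epsilon e)=O_p(\nabla\lambda^{1/2})$. By (2),

$$R_n(\hat h)\le R_n\{H(\theta^\circ)\}+C\rho\le-c\lambda+2\nabla^2+O_p(\nabla\lambda^{1/2})+C\rho .$$

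By Lemma 4, with probability tending to one some $b\in\mathcal N$ is uniformly within $C/n$ of $\hat h$ and has $R_n(b)\le-c_0\lambda$, for a constant $c_0>0$.

*Step 3: fitting noise forces error.* If $\|\hat\beta-\beta_0\|_\infty>1$, Lemma 3 gives $\|\hat\beta-\beta_0\|_2^2\ge c/q\ge\lambda$. Otherwise $f=b-\beta_0$ is bounded by 2.

For any non-random $f$ bounded by 2 and any fixed $u>0$,

$$E\exp\{u(2\epsilon f-f^2)\}\le Ee^{2u^2f^2}\le\exp(C_u\|f\|_2^2).$$

Since $|\mathcal N|\le n^{C_1q}$, Markov's inequality shows that, with probability at least $1-n^{-q}$,

$$-uR_n(b)\le C_u\|b-\beta_0\|_2^2+(C_1+1)\lambda$$

for all $b\in\mathcal N$ with $\|b-\beta_0\|_\infty\le2$. Taking $u=(C_1+2)/c_0$ gives $\|b-\beta_0\|_2^2\ge\lambda/C_u$. The result follows because $\|b-\hat\beta\|_2\le\nabla+C/n=o(\lambda^{1/2})$. ∎

### S6 Proof of Proposition 2

Let $\beta=\zeta(\theta)$ with $\theta\in\mathbb F$. On the middle cell put $y=K(w-1/2)$ and $Q(y)=K^2\{\theta(w)-1\}$, a polynomial of degree at most three. As $\beta_0\ge0$, we have $|\beta-\beta_0|\ge|(\theta-1)_+-\beta_0|$. Therefore

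$$\|\beta-\beta_0\|_2^2\ge K^{-5}\inf_{\deg Q\le3}\int_{-1/2}^{1/2}\{Q(y)_+-y_+^2\}^2\,dy .$$

If the infimum were zero, some sequence would satisfy $Q_l(y)_+\to y_+^2$ almost everywhere. Then $Q_l(y)\to y^2$ at four distinct positive points, and hence everywhere by interpolation. This contradicts $Q_l(y)_+\to0$ for almost every $y<0$. ∎
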